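# Risk Equivalence of Regression, Density Estimation and White Noise Below the Le Cam Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract:* Results on multivariate curve estimation are usually derived in Gaussian white noise and then carried over to regression and density estimation. Le Cam's asymptotic equivalence can justify this step only if the smoothness exceeds half the dimension. We show that risks can be carried over well below this threshold. For tests, real functionals, $L_p$ losses and all problems with at most $\exp(n^c)$ actions, a risk function attainable in one model is attainable in the other, up to factors $1+n^{-c}$ in risk and sample size and an exponentially small remainder. For Gaussian regression and density estimation in an anisotropic Besov class, this holds if and only if $\sum 1/r_i<4$ and $\sum 1/(r_ip_i)<1$. For integrated squared error on the variance-stabilized scale, any positive degree of Hölder continuity suffices. Up to constant factors, density estimation and white noise have the same risks for tests, functionals and $L_p$ losses over every class of densities bounded from above and below.

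*Key words and phrases:* Anisotropic smoothness classes, anisotropic wavelet basis, asymptotic equivalence, comparison of experiments, exact minimax constants, Gaussian white noise.

## 1. Introduction

Much of the theory of curve estimation is developed in the model

$$dY(x)=f(x)\,dx+\epsilon\,dW(x),\qquad x\in[0,1]^d, \tag{1.1}$$

where $W$ is a Brownian sheet. Neumann (2000) used it to show that thresholding in a tensor product wavelet basis is rate optimal under anisotropic and dominating mixed smoothness. His Section 4.1 explains how such results pass to regression and density estimation through the asymptotic normality of empirical coefficients; see also Neumann and Spokoiny (1995). That argument treats one estimator at a time. We ask when *every* risk function in white noise can be reproduced from a sample, and conversely.

The established tool is Le Cam's asymptotic equivalence. In dimension one it holds for smoothness above $1/2$; see Brown and Low (1996), Nussbaum (1996), Brown, Cai, Low and Zhang (2002), Grama and Nussbaum (2002) and, for sharp rates, Ray and Schmidt-Hieber (2018). Reiß (2008) proved it for multivariate Gaussian regression with smoothness above $d/2$, and Jirak, Meister and Rohde (2026) treated additive regression. Efromovich and Samarov (1996) gave a counterexample below smoothness $1/4$, and Brown and Zhang (1998) gave one at $1/2$. The theory therefore excludes, for example, twice differentiable functions of four variables.

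Outside this theory, agreement between the models has been established for particular problems. Examples are the Pinsker constant (Efromovich (1996)), the minimax risk over Besov bodies (Donoho and Johnstone (1999)), detection in ellipsoids (Ingster and Sapatinas (2009)), and global rates determined by entropy (Yang and Barron (1999)). We know of no general transfer theorem below the Le Cam threshold.

This article gives three such theorems.

1. For a large family of decision problems, risk functions agree asymptotically, constants included, as soon as the smoothness exceeds $d/4$. This threshold is sharp, and we determine the exact region for anisotropic Besov classes (Theorem 2.2 and Corollary 2.1).
2. For integrated squared error the threshold disappears (Theorem 3.2). In particular, the exact asymptotic minimax risks in regression and white noise coincide for ridge functions and for the class of Barron (1993), in every dimension.
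3. If constant factors are allowed, density estimation and (1.1) can be compared without any smoothness (Corollary 3.1).

The proofs do not couple the data. We exchange Poisson observations for Gaussian ones continuously and follow a smoothed Bayes risk. This gives an exact inequality when the Gaussian drift is linear in the intensity. Nonlinear terms are then simulated by multiplying random signs, which are matched with each other through the anisotropic wavelet basis.

Several ingredients come from elsewhere. Comparison with respect to $k$ actions goes back to Torgersen (1970). For quadratic loss our inequality is a statement about the "less noisy" order of Körner and Marton (1977). It was suggested by the tensorization and the $\chi^2$ description of that order (Polyanskiy and Wu (2017), Makur and Polyanskiy (2018)). Related replacement arguments were used for mutual information by Deshpande, Abbe and Montanari (2017), and for smoothed maxima by Chernozhukov, Chetverikov and Kato (2013). Multiplying signs is the simplest Bernoulli factory (Keane and O'Brien (1994)). The second order remainder that produces the number $1/4$ is familiar from integral functionals (Bickel and Ritov (1988)).

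Section 2 treats anisotropic classes and Section 3 general classes. Section 4 discusses the scope of the results. The proofs are in Section 5, apart from two auxiliary lemmas in the Appendix.

## 2. Risk Equivalence in Anisotropic Besov Classes

Let $A$ be a compact interval and $\mathcal F$ a class of measurable functions $f:[0,1]^d\to A$. In the sampling experiment $\mathcal S_t$ we observe $\lceil t\rceil$ independent pairs with probability density

$$p_f(x,y)=p(y\mid f(x))$$

with respect to $dx\,\varpi(dy)$, where $\varpi$ is $\sigma$-finite. This includes regression with uniform random design. It also includes density estimation, where $\varpi$ is a unit point mass, $p(y\mid\vartheta)=\vartheta$, $A\subset(0,\infty)$ and $\int f=1$. The letters $c,C$ denote positive constants whose values may change. We assume that

**(A1)** (i) $p(y\mid\vartheta)$ is positive and infinitely differentiable in $\vartheta\in A$. There are $H(y)\ge1$ and $\kappa>0$ with $|\partial_\vartheta^j\log p(y\mid\vartheta)|\le C_jH(y)^j$ for $j\ge1$ and $\sup_\vartheta\int e^{H^\kappa}p(\cdot\mid\vartheta)\,d\varpi<\infty$.

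(ii) $I(\vartheta)=\int(\partial_\vartheta\log p)^2p\,d\varpi\ge c$, and $\int\big(\sqrt{p(\cdot\mid\vartheta)}-\sqrt{p(\cdot\mid\vartheta')}\big)^2d\varpi\ge c(\vartheta-\vartheta')^2$.

This covers density estimation, regression with Gaussian, logistic or Student errors, and binary or Poisson responses with nondegenerate means.

Let $\Gamma'=\sqrt I$. The white noise experiment $\mathcal W_t$ is

$$dY(x)=\Gamma(f(x))\,dx+t^{-1/2}dW(x). \tag{2.1}$$

For regression with additive errors it is (1.1) with $\epsilon^2=1/(tI)$. For density estimation the drift is $2\sqrt f$.

A decision problem is called *separable* if an action is a function $a(\cdot)$ on a probability space $(Z,\mu)$ and

$$L(a,f)=\int L_z(a(z),f)\,\mu(dz),\qquad \bar L(f):=\int\max_a L_z(a,f)\,\mu(dz)<\infty .$$

Here $L_z\ge0$ is measurable in $z$ and is of one of two kinds:

(a) $a(z)\in\{1,\dots,k\}$, and $L_z$ is arbitrary;

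(b) $a(z)$ lies in a compact interval, and $L_z(\cdot,f)$ is convex and continuous.

The *order* of the problem is $k$ in case (a) and $2$ in case (b). Nothing is required of the dependence on $f$. If $Z$ is a single point, we obtain all tests, all finite decision problems, and the estimation of any bounded real functional under convex loss. If $Z=[0,1]^d$, we obtain the losses $\|a-f\|_p^p$, $1\le p<\infty$, and the excess risk in classification. Procedures may be randomized, and $R(\hat a,f)$ denotes their risk.

**Definition.** The models are *risk equivalent* over $\mathcal F$ if there is a $c>0$ such that the following holds for all large $n$, both for $(\mathcal E,\mathcal E')=(\mathcal S,\mathcal W)$ and for $(\mathcal E,\mathcal E')=(\mathcal W,\mathcal S)$. For every separable problem of order at most $\exp(n^c)$ and every procedure $\hat a'$ in $\mathcal E'_n$, there is a procedure $\hat a$ in $\mathcal E_{n+n^{1-c}}$ with

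$$R(\hat a,f)\le(1+n^{-c})\,R(\hat a',f)+e^{-n^c}\bar L(f)\qquad\text{for all }f\in\mathcal F. \tag{2.2}$$

The problem may depend on $n$. Since (2.2) is multiplicative, the loss need not be normalized or truncated. If $\bar L$ is bounded and the minimax risk in one model is asymptotic to $Cn^{-\alpha}(\log n)^\beta$, the same is true in the other, with the same $C$. Since (2.2) holds for every $f$, it also transfers adaptation and oracle inequalities.

Let $r_i>0$ and $1\le p_i,q\le\infty$, and let $s_i$ be the largest integer less than $r_i$. As in Neumann (2000), the class $B^{\underline r}_{\underline p,q}(K)$ is given by

$$\|f\|_B=\|f\|_{p_0}+\sum_{i=1}^d\Big\|\,h^{s_i-r_i}\|\Delta^2_{i,h}\partial_i^{s_i}f\|_{p_i}\Big\|_{L_q((0,1),\,dh/h)}\le K,$$

where $\Delta^2_{i,h}$ is the second difference in direction $i$, taken within the cube. We suppose that $K>1$ and that $1$ is interior to $A$. Let $\mathcal B$ consist of the members of this class with values in $A$, and with integral one in the case of density estimation. Put

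$$\bar s=(1/r_1+\dots+1/r_d)^{-1}.$$

In the isotropic case $\bar s=r/d$.

### 2.1. Limits to equivalence

We first identify what cannot be achieved. By the error of a test we mean the sum of its maximal error probabilities of the two kinds.

**Theorem 2.1.** *Consider density estimation or regression with standard normal errors. Suppose that*

$$\sum_i1/r_i\ge4\qquad\text{or}\qquad\sum_i1/(r_ip_i)\ge1 .$$

*Then, for one of the two choices of $(\mathcal E,\mathcal E')$ and every $C_0\ge1$, there are testing problems in $\mathcal B$ whose smallest error in $\mathcal E_{C_0n}$ exceeds that in $\mathcal E'_n$ by a positive constant for all large $n$. In particular, the models are not risk equivalent over $\mathcal B$.*

Below the Le Cam threshold, a bound on the number of actions is also unavoidable.

**Proposition 2.1.** *In the same two models let $\bar s<1/2$ and $\zeta>2\bar s$. There are problems over $\mathcal B$ with zero-one loss and at most $\exp(n^\zeta)$ actions whose minimax risk tends to $0$ in $\mathcal S_n$ and to $1$ in $\mathcal W_{C_0n}$, for every $C_0$.*

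### 2.2. Risk equivalence above smoothness 1/4

Take an orthonormal, compactly supported, boundary corrected wavelet basis of $L_2[0,1]$ with Lipschitz elements. When dealing with $\mathcal B$, we take the wavelets orthogonal to polynomials of degree at most $\max r_i$. In the tensor product basis, let $Q_{\underline j}$ be the projection onto the level $\underline j=(j_1,\dots,j_d)$. Put $|\underline j|=j_1+\dots+j_d$ and $P_J=\sum_{|\underline j|\le J}Q_{\underline j}$. We assume that, uniformly in $f\in\mathcal F$,

**(A2)** $|f(x)-f(x')|\le C|x-x'|^\sigma$ for some $\sigma\in(0,1]$;

**(A3)** $\|f-P_Jf\|_4\le C2^{-sJ}$ for all $J\ge0$ and some $s>1/4$.

The following is our main result.

**Theorem 2.2.** *Assume* (A1) *to* (A3). *Then the models are risk equivalent over $\mathcal F$.*

**Corollary 2.1.** *Assume* (A1).

(i) *The models are risk equivalent over any class of dominating mixed smoothness, $\|Q_{\underline j}f\|_p\le C2^{-r|\underline j|}$, with $1\le p\le\infty$ and $r>\max\{1/4,1/p\}$.*

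(ii) *They are risk equivalent over $\mathcal B$ if*

$$\sum_{i=1}^d\frac1{r_i}<4\qquad\text{and}\qquad\sum_{i=1}^d\frac1{r_ip_i}<1. \tag{2.3}$$

*For density estimation and for regression with standard normal errors,* (2.3) *is also necessary.*

**Remark 1.** Near a function $f_0$, the two models carry the same information on $h=f-f_0$ but different information on $h^2,h^3,\dots$. Above smoothness $1/4$, the information on these powers can be generated from a negligible share of the information on $h$ (Lemma 5.1). At smoothness $1/4$ this ceases to be possible.

## 3. Risk Equivalence in General Function Classes

The basis of Theorem 2.2 is a nonasymptotic inequality that involves no smoothness. If $u=(u_f)$ takes values in a Hilbert space, let $G(u;t)$ be the experiment of observing $u_f+t^{-1/2}\xi$, where $\xi$ is standard white noise on that space. For a finite measure $\nu$ and functions $u_f\ge0$, let $N(u;t)$ be the observation of a Poisson process with intensity $t\,u_f\,d\nu$. We write $b(\mathcal E,\pi)$, or $b(\mathcal E)$, for the Bayes risk. All priors have finite support.

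**Theorem 3.1.** *Suppose that $0<m\le u_f\le M$ for all $f$, and regard $u_f$ as an element of $L_2(\nu)$. Let $\beta>0$ and $\omega=(M/m)^{2\beta+5}$. For every $t>0$, every prior and every nonnegative loss with $k$ actions,*

$$k^{-1/\beta}\,b\big(G(u;\omega t/m)\big)\ \le\ b\big(N(u;t)\big)\ \le\ k^{1/\beta}\,b\big(G(u;t/(\omega M))\big).$$

*For estimating a real functional under squared error, this holds with $\omega$ and $k^{1/\beta}$ replaced by $1$.*

**Corollary 3.1.** *Let $\mathcal F$ be any class of densities on a probability space, with $0<m\le f\le M$. Consider a sample of size $t$ and the experiment $G(f;t)$, which on the cube is* (1.1) *with $\epsilon^2=1/t$. There is a constant $C=C(m,M)$ with the following property. For every separable problem of order $2$ and every procedure $\hat a'$ in one of these models at size $n$, there is a procedure $\hat a$ in the other at size $Cn$ with*

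$$R(\hat a,f)\le2R(\hat a',f)+e^{-n}\bar L(f)\qquad\text{for all }f\in\mathcal F.$$

Thus, over such a class, a polynomial rate for a functional or an $L_p$ loss, with any logarithmic factors, needs to be found in only one of the two models.

For integrated squared error we can keep the exact constant without (A3).

**Theorem 3.2.** *Assume* (A1) *and* (A2). *Then the property in the definition of risk equivalence holds for the loss $\|\Gamma(\hat f)-\Gamma(f)\|_2^2$, where estimators take values in $A$.*

This loss is a multiple of $\|\hat f-f\|_2^2$ for additive errors, and of the squared Hellinger distance for densities.

**Corollary 3.2.** *Consider regression with additive errors satisfying* (A1). *Let $\mathcal F$ be any star-shaped class that satisfies* (A2) *and has more than one element. Then the minimax value of $E\|\hat f-f\|_2^2$ in $\mathcal S_n$ is $1+O(n^{-c})$ times its minimax value in* (1.1) *with $\epsilon^2=1/(nI)$.*

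**Remark 2.** Convexity is not needed. Corollary 3.2 applies to ridge functions with links in a Hölder ball of any positive order, to anisotropic Hölder balls with unknown axes, and to Barron's class. It shows that the two minimax risks agree without evaluating either.

## 4. Discussion

### 4.1. What does white noise tell us about anisotropic estimation?

By Lemma 3.2 of Neumann (2000), his classes $\mathcal F_r^{(d)}(K)$, $r\ge1$, fall under Corollary 2.1(i) with $p=2$. His classes $\mathcal F^{(d)}_{r,1,\infty}(K)$ fall under it with $p=1$ when $r>1$. On these classes, and on the Besov classes in (2.3), upper and lower bounds for all the problems in the definition pass between the models with their constants. This includes efficiency under non-Gaussian errors. For Hölder smoothness two, the admissible dimensions grow from $d\le3$ to $d\le7$, and for integrated squared error to all $d$.

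### 4.2. Limitations

The procedure in (2.2) comes from the minimax theorem and depends on the loss. We make no claim about computing it. The design density and the family $p(y\mid\vartheta)$ are taken as known, and the supremum norm loss is not separable. Our exponent $c$ is small. For $1/4<\bar s<1/2$, the largest permissible exponent in the bound $\exp(n^c)$ on the number of actions is at most $2\bar s$ by Proposition 2.1, and we have not determined it.

## 5. Proofs

**Proof of Theorem 2.1.** Fix $\psi\in C_c^\infty((0,1)^d)$ with $\int\psi=0$ and $\int\psi^2=1$. Let $f-1$ be a sum of copies of $\pm\rho\psi$, rescaled in the argument to disjoint boxes with sides $1/m_i\le1$ and total volume $V$. Then

$$\|\Delta_{i,h}^2\partial_i^{s_i}f\|_{p_i}\le C\rho V^{1/p_i}m_i^{s_i}\min\{1,(m_ih)^2\},$$

and hence

$$\|f\|_B\le1+C\rho\Big(1+\sum_im_i^{r_i}V^{1/p_i}\Big). \tag{5.1}$$

Given $D_0\to\infty$, take $m_i=\lceil D_0^{\bar s/r_i}\rceil$ and use all $D=\prod m_i\sim D_0$ boxes of the grid, with signs $e\in\{\pm1\}^D$. By (5.1) there is a $\delta>0$ such that the resulting functions $f_e$ lie in $\mathcal B$ whenever $\rho\le\delta D_0^{-\bar s}$.

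Suppose that $\bar s\le1/4$. Take $D_0=\Lambda n$ and $\rho=\delta D_0^{-1/4}$, with a large constant $\Lambda$. We test $f=1$ against $\{f_e\}$. Consider first $\mathcal W_t$ in the regression case and $\mathcal S_t$ in the density case, where $t=\lceil C_0n\rceil$. The second moment of the likelihood ratio of the uniform mixture is, respectively,

$$E\exp(t\rho^2\langle e,e'\rangle/D)\qquad\text{and}\qquad E(1+\rho^2\langle e,e'\rangle/D)^t,$$

with independent uniform $e,e'$. Both are at most $\exp(t^2\rho^4/(2D))$, which tends to $\exp(C_0^2\delta^4/(2\Lambda^2))$. Every test therefore has error at least $1-C/\Lambda$.

In the other experiment, use $(2n)^{-1/2}\sum_i\{(Y_i-1)^2-1\}$ for regression and $\sqrt n\{2-Y(1,\dots,1)\}$ for densities. These statistics are asymptotically standard normal under $f=1$. Uniformly under $f_e$, they are asymptotically normal with variance one and means $\delta^2/\sqrt{2\Lambda}$ and $\delta^2/(4\sqrt\Lambda)$. They give an error of at most $1-c/\sqrt\Lambda$. Taking $\Lambda$ large proves the assertion.

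Now suppose that $\sum1/(r_ip_i)\ge1$. Choose $0\le\theta_i\le1/(r_ip_i)$ with sum one. Use a single box with $m_i=(\Lambda n)^{\theta_i}$, so that $V=1/(\Lambda n)$. By (5.1), a small fixed $\rho$, independent of $\Lambda$, gives $f\in\mathcal B$. The total variation distance between the laws under $f$ and under $1$ is at most $\lceil C_0n\rceil V\le C/\Lambda$ in $\mathcal S_{C_0n}$. In $\mathcal W_n$ it is at least $c/\sqrt\Lambda$. Again take $\Lambda$ large. ∎

**Proof of Proposition 2.1.** Use the functions $f_e$ with $D_0=n^{1+\eta}$ and $\rho=\delta D_0^{-\bar s}$, where $\eta>0$ and $2\bar s(1+\eta)<\min\{\zeta,1\}$. Put $\ell=\lceil\rho^{-2}\log n\rceil=o(n)$. An action names $\ell$ distinct boxes and guesses their signs. There are at most $(2D)^\ell\le\exp(n^\zeta)$ actions. The loss is one if $f=f_e$ and fewer than $\ell(1/2+c_0\rho)$ guesses are right, and zero otherwise.

With probability tending to one, the sample occupies at least $\ell$ boxes. In each of $\ell$ occupied boxes, use the first observation and guess the sign of $\psi(X)$ for densities, or of $(Y-1)\psi(X)$ for regression. Here $\psi$ is rescaled to the box, and ties are broken at random. Given the boxes of all observations, the guesses are independent. Each is right with probability at least $1/2+2c_0\rho$ if $c_0$ is small. By Hoeffding's inequality the risk tends to zero.

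In $\mathcal W_{C_0n}$, take the uniform prior on $e$. The signs are independent under the posterior. Their log odds have laws $N(\pm\Delta^2/2,\Delta^2)$ with $\Delta\le C\rho n^{-\eta/2}$. With probability tending to one, all $D$ log odds are $o(\rho)$. Hoeffding's inequality, applied to the posterior, shows that the Bayes risk tends to one. ∎

We prove Theorem 3.1 next, since Theorem 2.2 depends on it.

**Proof of Theorem 3.1.** Adding a constant to the loss and letting it tend to zero, we may assume that all $L_a=L(a,\cdot)$ are positive. On the simplex of laws on the support of the prior, define the smooth function

$$U(\pi)=\Big(\sum_{a=1}^k\pi(L_a)^{-\beta}\Big)^{-1/\beta}.$$

It satisfies

$$U(\pi)\le\min_a\pi(L_a)\le k^{1/\beta}U(\pi). \tag{5.2}$$

For a law $\pi$ and a point $x$, put

$$\bar u=\sum_f\pi(f)u_f(x),\qquad g_f=u_f(x)/\bar u-1,\qquad \phi(v)=U(\pi(1+vg)),\quad 0\le v\le1.$$

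Let $\gamma_a=\pi(L_ag)/\pi(L_a)$, and let $w_a(v)$ be probability weights proportional to $\{\pi(L_a)(1+v\gamma_a)\}^{-\beta}$. Differentiating $\log\phi$ twice gives

$$-\phi''(v)=\frac{\beta+1}2\,\phi(v)\sum_{a,a'}w_a(v)w_{a'}(v)\,\frac{(\gamma_a-\gamma_{a'})^2}{(1+v\gamma_a)^2(1+v\gamma_{a'})^2}.$$

All numbers $1+v\gamma_a$ lie in $[m/\bar u,M/\bar u]$, which contains $1$. Compared with $v=0$, the value of $\phi$ thus changes by a factor of at most $M/m$, each weight by at most $(M/m)^\beta$, and each denominator by at most $(M/m)^4$. Consequently $\phi''\le0$ and

$$\omega^{-1}|\phi''(0)|\le|\phi''(v)|\le\omega|\phi''(0)|. \tag{5.3}$$

Let $F(t_1,t_2)$ be the expectation of $U$ at the posterior in $N(u;t_1)\otimes G(u;t_2)$. In each of the two variables the posterior is a martingale. By Bayes' formula, as $t_1$ grows it jumps from $\pi$ to $\pi(1+g)$ at rate $\bar u\,\nu(dx)$ and has no diffusion part. As $t_2$ grows it is continuous, with covariation rate $\int\bar u^2(\pi g)\otimes(\pi g)\,d\nu$. Itô's formula gives

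$$-\partial_1F=E\int\bar u\int_0^1(1-v)|\phi''(v)|\,dv\,d\nu,\qquad -\partial_2F=\frac12E\int\bar u^2|\phi''(0)|\,d\nu,$$

where $\bar u$ and $\phi$ are formed from the current posterior. The expressions under the expectations are bounded continuous functions of the posterior, so both derivatives are continuous. By (5.3),

$$\frac1{\omega M}(-\partial_2F)\le-\partial_1F\le\frac\omega m(-\partial_2F).$$

Hence $F$ is nonincreasing along the segment from $(t,0)$ to $(0,\omega t/m)$, and nondecreasing along the segment from $(t,0)$ to $(0,t/(\omega M))$. Together with (5.2), this proves the first assertion.

For a functional $T$ under squared error, take $U(\pi)=\operatorname{Var}_\pi T$. Then $\phi$ is quadratic, and (5.3) holds with $\omega=1$. ∎

**Proof of Corollary 3.1.** A sample of size $C'n$ produces $N(f;n)$, and $N(f;C'n)$ produces a sample of size $n$, except on events of probability at most $e^{-n}/4$, if $C'$ is a large constant. Combine this with Theorem 3.1 for $k=2$ and $\beta=1$, and apply Lemma A.1. ∎

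**Preparations for Theorem 2.2.** Let $\gamma\in(0,1/2)$ be given by Lemma A.2. Fix $f_0\in\mathcal F$ and restrict the parameter to

$$\Theta(f_0)=\{f\in\mathcal F:\|f-f_0\|_\infty\le n^{-\gamma}\},\qquad h=f-f_0 .$$

For experiments depending on $n$, write $\mathcal E\succeq\mathcal E'$ if, for some $c>0$ and all large $n$,

$$b(\mathcal E,\pi)\le(1+n^{-c})\,b(\mathcal E',\pi)+e^{-n^c} \tag{5.4}$$

for all priors and all losses with values in $[0,1]$ and at most $\exp(n^c)$ actions. Neither the constants nor the meaning of "large $n$" will depend on $f_0$. We use the following rules a bounded number of times.

(R1) The relation is transitive. It is preserved on multiplying both sides by the same experiment, as is seen by conditioning on the additional observation.

(R2) It holds if a randomization of $\mathcal E$ reproduces $\mathcal E'$ within total variation $e^{-n^c}$, uniformly in $f$. In particular, $G(u;t_1)\otimes G(u;t_2)$ and $G(u;t_1+t_2)$ are interchangeable, and for bounded linear $T$,

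$$G(u;t)\succeq G(Tu;t/\|T\|^2),\qquad G(u;t_1)\otimes G(u';t_2)\succeq G\big(u\pm u';(t_1^{-1}+t_2^{-1})^{-1}\big).$$

(R3) If $t\sup_f\|u_f\|^2\le n^{-c}$, then $G(u;t)$ is *free*, meaning that $\mathcal E\succeq\mathcal E\otimes G(u;t)$. Indeed, under pure noise the likelihood ratio of each $f$ is at least $1-n^{-c/4}$, except with probability $\exp(-n^{c/2}/8)$. Applying a procedure to simulated pure noise therefore gives (5.4).

(R4) If $\sup_f\|u_f\|_\infty\le n^{-c_1}$, then for some $c>0$ and all $t>0$,

$$G(u;(1+n^{-c})t)\succeq N(1+u;t),\qquad N(1+u;(1+n^{-c})t)\succeq G(u;t).$$

This is Theorem 3.1 with $\beta=n^{c_1/2}$ and $\log k\le n^{c_1/4}$.

For families indexed by $t$, write $\mathcal E\approx\mathcal E'$ if $\mathcal E_{(1+n^{-c})t}\succeq\mathcal E'_t$ and $\mathcal E'_{(1+n^{-c})t}\succeq\mathcal E_t$, uniformly in $n\le t\le Cn$, for each fixed $C$. This relation is also transitive.

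**Lemma 5.1.** *Assume* (A3). *There is an $\alpha\in(0,\gamma/6)$ such that, for each fixed integer $j\ge2$ and uniformly in $n^{\gamma/2}\le t\le n$,*

$$G(h;t)\succeq G(h^j;tn^\alpha).$$

**Proof.** Choose $\alpha<\gamma/6$ with $(5/4+12s)\alpha<\gamma(4s-1)/2$. Put

$$v=n^\alpha h,\qquad \ell=tn^{-5\alpha/2}/12,\qquad\lambda=n^{\alpha/2},$$

and define $J$ by $2^J\le tn^{-3\alpha}<2^{J+1}$. The kernel of $Q_{\underline j}$ is bounded by $C2^{|\underline j|}$ and has bounded $L_1$ norm in each variable. Hence the symmetric kernel $\Pi$ of $P_J$ satisfies

$$\int|\Pi(x,y)|\,dy\le B,\qquad|\Pi(x,y)|\le B2^J,\qquad B=C(\log n)^d\ge1 .$$

*Passing to signs.* Let $\mathcal C(v;t)$ be a Poisson process of constant intensity $t$ on the cube, in which a point at $x$ carries an independent sign with mean $v(x)$. This is $N(1+ev(x);t)$ on $[0,1]^d\times\{e=\pm1\}$ with the uniform probability measure. The map $v\mapsto ev$ is an isometry. By (R4),

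$$G(h;t/2)\succeq\mathcal C(v;tn^{-2\alpha}/4)\succeq\mathcal C(v;\ell)\otimes\mathcal C(v;2\lambda\ell).$$

Call the points $x_i$ of the first factor targets, and call the second factor the reservoir.

*Matching.* Condition on the targets and put $\Sigma(y)=\sum_i|\Pi(x_i,y)|$. A reservoir point at $y$ with $\Sigma(y)\le2B\ell$ is given to target $i$ with probability $|\Pi(x_i,y)|/(2B\ell)$, and its sign is then multiplied by that of $\Pi(x_i,y)$. Each point goes to at most one target, and the remaining points are discarded. The targets receive independent Poisson processes with intensities

$$(\lambda/B)\,|\Pi(x_i,y)|\,1\{\Sigma(y)\le2B\ell\}\,dy .$$

Omitting the indicator changes the joint law, in total variation, by at most

$$(\lambda/B)\int E\big[\Sigma(y)1\{\Sigma(y)>2B\ell\}\big]dy. \tag{5.5}$$

The variable $\Sigma(y)$ is compound Poisson, with mean at most $B\ell$ and jumps at most $B2^J$. Chernoff's bound gives $P(\Sigma(y)>2B\ell)\le\exp(-c\ell2^{-J})\le\exp(-cn^{\alpha/2})$. By the Cauchy–Schwarz inequality, (5.5) is at most $e^{-n^c}$, and we omit the indicator.

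The numbers of positive and negative signs received by target $i$ are then independent Poisson variables with means

$$\frac\lambda{2B}\Big\{\int|\Pi(x_i,y)|\,dy\pm P_Jv(x_i)\Big\}.$$

Add an independent Poisson number of fair signs to raise the total mean to $\lambda$, and put the signs in random order. Each target now holds a Poisson($\lambda$) number of independent signs with mean $P_Jv(x_i)/B$. Except with probability $e^{-n^c}$, all targets hold at least $j$ of them.

*Multiplying.* At every target, multiply either $j$ of these signs, or $j-1$ of them and the target's own sign. For $\iota=0$ and $\iota=1$ respectively, (R2) and (R4) give

$$G(h;t/2)\succeq\mathcal C\big(v^\iota(P_Jv/B)^{j-\iota};\ell\big)\succeq G\big(h^\iota(P_Jh)^{j-\iota};t'\big),\qquad t'=tn^{5\alpha/4},$$

because $\ell n^{2j\alpha}/(2B^{2j})\ge t'$ for large $n$. Use one half of $G(h;t)$ for each value of $\iota$.

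Since $|h|$ and $|P_Jh|$ are at most one,

$$h^j=j\,h(P_Jh)^{j-1}-(j-1)(P_Jh)^j+\varrho,\qquad|\varrho|\le j^2(h-P_Jh)^2 .$$

By (A3) and the choice of $\alpha$,

$$t'\|\varrho\|_2^2\le Ct^{1-4s}n^{(5/4+12s)\alpha}\le n^{-c}.$$

Thus $G(\varrho;t')$ is free. A linear combination of the three observations gives $G(h^j;t'/(2j^2))$, which proves the lemma. ∎

**Lemma 5.2.** *Assume* (A3). *Suppose that*

$$u_f=\sum_{j=1}^{j_0}T_j(h^j)+\varrho_f,\qquad\|\varrho_f\|\le n^{-1},$$

*where $j_0$ is fixed, the operators $T_j$ on $L_2[0,1]^d$ are linear with $\|T_j\|\le C$, and $\|T_1g\|\ge c\|g\|_2$ for all $g$. Then $G(u;\cdot)\approx G(T_1h;\cdot)$.*

**Proof.** Put $w=u-T_1h$ and $\tau=\alpha/2$. Split $G(h;t)$ into $j_0$ equal parts. Lemma 5.1, (R2) and (R3) yield

$$G(h;t)\succeq G(w;tn^\tau),\qquad j_0n^{\gamma/2}\le t\le n. \tag{5.6}$$

Let $t_0=n^{1-\tau/2}$. We claim that

$$G(\tilde u;Cn^{1-\tau/4})\succeq G(h;t_0)\qquad\text{for }\tilde u=T_1h\text{ and for }\tilde u=u. \tag{5.7}$$

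The first case follows from (R2), since $T_1$ has a bounded left inverse. For the second, (5.6) implies

$$G(h;t)\otimes G(u;tn^\tau)\succeq G(T_1h;tn^\tau/2)\succeq G(h;tn^{3\tau/4}).$$

Put $t_l=t_0n^{-3l\tau/4}$, and let $l_0$ be the first index with $t_{l_0}\le n^\gamma$. It does not depend on $n$, and $t_{l_0}\ge j_0n^{\gamma/2}$ for large $n$. The experiment $G(h;t_{l_0})$ is free because $\|h\|_2\le n^{-\gamma}$. Starting from it, apply the last display with $t=t_{l_0},\dots,t_1$. Each step uses $G(u;\cdot)$ at precision at most $n^{1-\tau/4}$. This proves (5.7).

By (5.6) and (5.7),

$$G(\tilde u;t'+Cn^{1-\tau/4})\succeq G(\tilde u;t')\otimes G(w;n^{1+\tau/2}).$$

For $n\le t\le Cn$, take $t'=(1+n^{-\tau/4})t$, so that $1/t'+n^{-1-\tau/2}\le1/t$ for large $n$. Adding or subtracting the two observations converts either choice of $\tilde u$ into the other, at precision $t$. ∎

**Proof of Theorem 2.2.** We first work on $\Theta(f_0)$. Let $\nu$ be the measure with density $p_{f_0}$, restricted to $\{H(y)\le n^{\gamma/2}\}$. On this set put $u_f=p_f/p_{f_0}-1$. By (A1), $|u_f|\le Cn^{-\gamma/2}$, and the probability that any of $O(n)$ observations falls outside the set is at most $e^{-n^c}$. A Poisson variable with mean of order $n$ deviates from its mean by $n^{3/4}$ with probability at most $e^{-n^c}$. Hence (R2) and (R4) give

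$$\mathcal S\approx N(1+u;\cdot)\approx G(u;\cdot). \tag{5.8}$$

Assumption (A1) implies $|\partial_\vartheta^jp|\le C_jH^jp$, with new constants. Taylor's formula therefore gives the expansion in Lemma 5.2, with

$$T_jg(x,y)=g(x)\,\frac{\partial_\vartheta^jp}{j!\,p}(y\mid f_0(x)).$$

These operators into $L_2(\nu)$ are bounded because $H$ has bounded moments. The remainder is $O(n^{-(j_0+1)\gamma/2})$, which is small enough for large fixed $j_0$. By Markov's inequality,

$$\|T_1g\|^2=(1+O(n^{-\gamma}))\int g^2I(f_0)\,dx\qquad\text{uniformly in }g. \tag{5.9}$$

Lemma 5.2 and (R2) now show that $\mathcal S\approx G(\sqrt{I(f_0)}\,h;\cdot)$.

Every $\vartheta$-derivative of $(\partial_\vartheta\log p)^2p$ has bounded $L_1(\varpi)$ norm. Thus $I$ and $\Gamma$ have bounded derivatives of all orders. Applying Lemma 5.2 to the Taylor expansion of $\Gamma(f)-\Gamma(f_0)$ gives $\mathcal W\approx G(\sqrt{I(f_0)}\,h;\cdot)$. We conclude that $\mathcal S\approx\mathcal W$ on $\Theta(f_0)$, uniformly in $f_0$.

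To remove the localization, let $(\mathcal E,\mathcal E')$ be either ordering of the models, and let $\tilde f$ be the estimator of Lemma A.2 in $\mathcal E_{\sqrt n}$. For a prior $\pi$ on $\mathcal F$ and each possible value $f_0$ of $\tilde f$, put

$$\pi_{f_0}(f)=\pi(f)\,P_f(\tilde f=f_0)\,1\{f\in\Theta(f_0)\}.$$

Extend $b$ homogeneously to finite measures. It is then monotone and superadditive, and $\sum_{f_0}\pi_{f_0}\le\pi$. With $n'=n+n^{1-c}$,

$$\begin{aligned}
b(\mathcal E_{\sqrt n}\otimes\mathcal E_{n'},\pi)&\le\sum_{f_0}b(\mathcal E_{n'},\pi_{f_0})+e^{-n^c}\\
&\le(1+n^{-c})\sum_{f_0}b(\mathcal E'_n,\pi_{f_0})+2e^{-n^c}\\
&\le(1+n^{-c})\,b(\mathcal E'_n,\pi)+2e^{-n^c}.
\end{aligned} \tag{5.10}$$

Lemma A.1 gives (2.2), after decreasing $c$. ∎

**Proof of Corollary 2.1.** (i) The kernel bounds for $Q_{\underline j}$ imply

$$\|Q_{\underline j}f\|_{p'}\le C2^{|\underline j|(1/p-1/p')_+}\|Q_{\underline j}f\|_p .$$

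For $p'=4$, summation gives (A3) with any $s$ strictly between $1/4$ and $\min\{r,r-1/p+1/4\}$. For $p'=\infty$, the Lipschitz property of the wavelets gives

$$|Q_{\underline j}f(x)-Q_{\underline j}f(x')|\le C2^{-(r-1/p)|\underline j|}\min\{1,2^{|\underline j|}|x-x'|\}.$$

Hence the continuous version of $f$ satisfies (A2) for any $\sigma<\min\{1,r-1/p\}$, and Theorem 2.2 applies.

(ii) Uniformly on $\mathcal B$ we have $\|Q_{\underline j}f\|_{p_i}\le C2^{-j_ir_i}$ for each $i$ (Neumann (2000), equation (A.12)). Hölder's inequality with weights $\bar s/r_i$ gives

$$\|Q_{\underline j}f\|_{p}\le C2^{-\bar s|\underline j|},\qquad1/p=\bar s\sum_i1/(r_ip_i).$$

Condition (2.3) says exactly that $\bar s>\max\{1/4,1/p\}$, so (i) applies. Necessity is Theorem 2.1. ∎

**Proof of Theorem 3.2.** Relation (5.8) did not use (A3). Keep its $u$, and put $\tilde u_f=\Gamma(f)$. For $f,g\in\Theta(f_0)$, the bound on $\partial_\vartheta^2p$ gives

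$$\|u_f-u_g-T_1(f-g)\|\le Cn^{-\gamma}\|f-g\|_2 .$$

By (5.9) and the smoothness of $\Gamma$, there is a $\lambda=1+O(n^{-\gamma})$, $\lambda\ge1$, with

$$\lambda^{-1}\|\tilde u_f-\tilde u_g\|^2\le\|u_f-u_g\|^2\le\lambda\|\tilde u_f-\tilde u_g\|^2. \tag{5.11}$$

A variance is half the expected squared distance between two independent draws. Under any law on $\Theta(f_0)$, the variances of $u$ and $\tilde u$ therefore differ by a factor of at most $\lambda$.

Fix a prior, and let $\mathcal I(t_1,t_2)$ be the mutual information between $f$ and the data in $G(u;t_1)\otimes G(\tilde u;t_2)$. By the identity of Guo, Shamai and Verdú (2005), $2\partial_1\mathcal I$ and $2\partial_2\mathcal I$ are the expected posterior variances of $u$ and $\tilde u$. Integration along segments, as in Theorem 3.1, yields

$$\mathcal I(0,t/\lambda)\le\mathcal I(t,0)\le\mathcal I(0,\lambda t).$$

(This is also an instance of the contraction inequality of Aishwarya and Li (2025).)

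Let $V(t)=2\partial_1\mathcal I(t,0)$ and $\tilde V(t)=2\partial_2\mathcal I(0,t)$. These are Bayes risks and are nonincreasing. With $\eta=n^{-\gamma/2}$ and $t'=(1+\eta)\lambda t$,

$$\begin{aligned}
\eta\lambda t\,V(t')&\le2\{\mathcal I(t',0)-\mathcal I(\lambda t,0)\}\\
&\le2\{\mathcal I(0,\lambda t')-\mathcal I(0,t)\}\le\{(1+\eta)\lambda^2-1\}\,t\,\tilde V(t).
\end{aligned}$$

Thus $V(t')\le(1+C\eta)\tilde V(t)$, and by symmetry $\tilde V(t')\le(1+C\eta)V(t)$. By (5.11), the Bayes risk for estimating $\tilde u$ in $G(u;t)$ is within a factor $\lambda$ of $V(t)$.

Combine these bounds with (5.8) and Lemma A.1(i). We obtain (5.4) on $\Theta(f_0)$, for the present loss, between $\mathcal E_{n+n^{1-c}}$ and $\mathcal E'_n$ in both orderings. The loss is bounded, so the argument in (5.10) applies. Lemma A.1(ii) completes the proof. ∎

**Proof of Corollary 3.2.** Let $R^*(t)$ be the minimax risk in $\mathcal W_t$. It is nonincreasing. For $\lambda\ge1$, shrinking $\mathcal F$ towards its centre by the factor $\lambda^{-1/2}$ gives a subclass whose minimax risk in $\mathcal W_{\lambda t}$ is $R^*(t)/\lambda$. Hence $tR^*(t)$ is nondecreasing. It follows that $R^*(n)\ge c/n$ and $R^*(n\pm2n^{1-c})=(1+O(n^{-c}))R^*(n)$. Apply Theorem 3.2 in both directions. ∎

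## Appendix

**Lemma A.1.** (*From Bayes risks to risk functions*) *Let $\lambda\ge1$ and $\tau\ge0$.*

(i) *Suppose that $b(\mathcal E,\pi)\le\lambda b(\mathcal E',\pi)+\tau$ for all priors and all losses with $k$ actions and values in $[0,1]$. Then every separable problem of order $k$ satisfies*

$$b(\mathcal E,\pi)\le\lambda b(\mathcal E',\pi)+2\tau\pi(\bar L)\qquad\text{for all }\pi. \tag{A.1}$$

(ii) *If a separable problem satisfies* (A.1) *and $\mathcal E$ is dominated, then for every $\hat a'$ in $\mathcal E'$ there is an $\hat a$ in $\mathcal E$ with $R(\hat a,f)\le\lambda R(\hat a',f)+2\tau\bar L(f)$ for all $f$.*

**Proof.** (i) Bayes risks are integrals over $z$ of the Bayes risks for $L_z$, so we may take $Z$ to be a point. In case (a), apply the hypothesis to the loss $L/\bar L$ and the prior proportional to $\pi\bar L$. This gives the remainder $\tau\pi(\bar L)$.

In case (b) we use a mixture representation like those of Ehm, Gneiting, Jordan and Krüger (2016). Let $L'_+$ and $L'_-$ be the positive and negative parts of $\partial_aL$. Then

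$$L(a,f)=\min L(\cdot,f)+\int_{v<a}L'_+(v,f)\,dv+\int_{v>a}L'_-(v,f)\,dv .$$

The posterior mean of $L'_+-L'_-$ is nondecreasing in $v$. Taking $a$ at its change of sign selects the smaller posterior integrand for almost every $v$. The Bayes risk is therefore $\pi(\min L)$ plus the integral over $v$ of the Bayes risks of the two-action problems with losses $L'_\pm(v,\cdot)$. Apply case (a) to these, and note that $\int|\partial_aL|\,da\le2\bar L$.

(ii) Represent a procedure as a function of the data and of $z$. Its values lie in the probability simplex in case (a), and in the interval in case (b). These functions form a convex, weakly compact subset of $L_2(P\otimes\mu)$, where $P$ is a dominating probability. Each risk is convex and, by Fatou's lemma, lower semicontinuous in norm, hence also weakly. Apply the minimax theorem of Fan (1953) to

$$\sum_f\pi(f)\{R(\hat a,f)-\lambda R(\hat a',f)-2\tau\bar L(f)\}.$$

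Its supremum over $\pi$ of the minimum over $\hat a$ is nonpositive by (A.1). The same is then true in the reverse order, and the minimum is attained. ∎

**Lemma A.2.** (*A pilot estimator*) *Assume* (A1) *and* (A2). *For some $\gamma\in(0,1/2)$ and $c>0$, each of $\mathcal S_{\sqrt n}$ and $\mathcal W_{\sqrt n}$ admits an estimator $\tilde f$ with finitely many values, all in $\mathcal F$, such that, for large $n$,*

$$\sup_{f\in\mathcal F}P_f(\|\tilde f-f\|_\infty>n^{-\gamma})\le e^{-n^c}.$$

**Proof.** Let $\mathsf d(f,g)$ be the Hellinger distance of $p_f$ and $p_g$ in the first model, and $\|\Gamma(f)-\Gamma(g)\|_2$ in the second. By (A1), $\mathsf d(f,g)\asymp\|f-g\|_2$. At size $t$, there is a test between any $g,g'$ whose error probabilities are at most $\exp(-ct\,\mathsf d^2(g,g'))$ on the balls of radius $\mathsf d(g,g')/4$ around them. This is the test of Le Cam and Birgé in the first model (see Birgé (2006)), and the likelihood ratio test in the second.

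Take $\eta=n^{-\theta}$ with $0<\theta(2+d/\sigma)<1/2$. By (A2), $\mathcal F$ contains an $\eta/4$-net with at most $\exp(C\eta^{-d/\sigma})$ points. Perform the test for each pair of net points at distance at least $\eta$. Let $\tilde f$ be a point that wins all its tests, or a fixed net point if there is none.

Except with probability $\exp(C\eta^{-d/\sigma}-c\sqrt n\,\eta^2)$, a net point nearest to $f$ wins all its tests. In that event $\mathsf d(\tilde f,f)\le2\eta$. Finally, (A2) implies $\|\tilde f-f\|_\infty\le C\|\tilde f-f\|_2^{2\sigma/(2\sigma+d)}$. ∎
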